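# Masked prediction tasks: reading the parameters off the range of the predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Hsu, Ravikumar and Risteski asked when the optimal predictor for a masked prediction task determines the parameters of a hidden Markov model. They proved that predicting two tokens from a third suffices for discrete observations, using Kruskal's theorem. They also proved that predicting one token suffices for Gaussian observations, using an analysis of the posterior's Jacobian and of Householder reflections.

We give short, self-contained proofs of both theorems by locating the hidden states in the set of values of the predictor. For two predicted tokens, the states are the rank-one matrices in the affine hull of this set. For one Gaussian token, they are the vertices of its closure. The second proof also removes the assumption that the Gaussian means have equal norms.

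The same arguments show that their three-token theorem for Gaussian observations fails when the middle token is observed, and we determine exactly when this happens.

## 1 Introduction

In masked prediction, a learner sees part of a sequence and is trained to predict another part. One way to measure what it has learned is to assume a parametric model for the data and ask whether the optimal predictor determines the parameters. Liu, Hsu, Ravikumar and Risteski [LHRR] studied this question for hidden Markov models with discrete observations (HMMs) and with conditionally Gaussian observations (G-HMMs). Our theorem numbers and comments on their work refer to its February 2022 arXiv version.

We take their main theorem to be [LHRR, Theorem 5]: an HMM is identifiable from the joint prediction of any two of three consecutive tokens given the remaining one. Their other headline result, [LHRR, Theorem 3], identifies a G-HMM from the prediction of the next token alone. We prove both at full strength, using only elementary probability and linear algebra.

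Each proof rests on one observation about the range of the predictor.

- **For two predicted tokens, the hidden states are the rank-one matrices in the affine hull of the range.** Their row and column sums are the conditional token distributions, already normalized. There is no auxiliary 3-tensor, tensor uniqueness theorem, eigenvector computation or scaling ambiguity. One argument covers every position of the observed token.
- **For one predicted Gaussian token, the hidden states are the vertices of the closure of the range.** The posterior then gives the differences between the means, and the average of the vertices gives their center. This replaces both posterior lemmas of [LHRR]. It also removes their equal-norm assumption, whose relaxation they left open.

Section 2 fixes the setting and proves a lemma on rank-one matrices. Section 3 states the results, and Section 4 contains the main proofs. Section 5 credits the ideas we borrow and compares the proofs with earlier ones. The appendices treat three Gaussian tokens and non-uniform stationary distributions.

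## 2 Setup

Write $\mathbf 1$ for an all-ones vector and $J=\frac1k\mathbf 1\mathbf 1^\top\in\mathbb R^{k\times k}$. If $B$ has linearly independent columns, $B^\dagger=(B^\top B)^{-1}B^\top$ is its left inverse.

### 2.1 Models

The hidden states $h_1,h_2,\dots\in[k]$ form a Markov chain with $P(h_{t+1}=i\mid h_t=j)=T_{ij}$. Given $h_t$, the token $x_t$ is independent of everything else.

**Discrete HMM.** Tokens lie in $[d]$ and are identified with their one-hot vectors. The emission matrix $O\in\mathbb R^{d\times k}$ has entries $O_{xi}=P(x_t=x\mid h_t=i)$.

**G-HMM.** Given $h_t=i$, the token has law $N(\mu_i,I_d)$. We write $M=[\mu_1,\dots,\mu_k]$ and $\bar\mu=\frac1kM\mathbf 1$.

### 2.2 Masked prediction tasks

Under squared loss, the optimal predictors for the tasks $x_b\mid x_a$ and $x_b\otimes x_c\mid x_a$ are, respectively,

$$f(x)=\mathbb E[x_b\mid x_a=x]\qquad\text{and}\qquad f(x)=\mathbb E[x_bx_c^\top\mid x_a=x].$$

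The posterior $\phi(x)\in\mathbb R^k$ has entries $\phi_i(x)=P(h_t=i\mid x_t=x)$. For a G-HMM we use the continuous versions of these functions. Tokens have positive density, so predictors that agree almost everywhere agree everywhere.

We say that $f$ *determines* a quantity if any two admissible parameter choices with the same $f$ give the same value of that quantity. A task *identifies* the model if its predictor determines $(O,T)$ up to a relabeling $(O,T)\mapsto(O\Pi,\Pi^\top T\Pi)$, where $\Pi$ is a permutation matrix. For a G-HMM, replace $O$ by $M$.

### 2.3 Assumptions

We keep the assumptions and numbering of [LHRR].

1. $T$ is doubly stochastic, and the chain starts in its uniform stationary distribution.
2. (HMM) $O$ has no zero row.
3. (HMM) $O$ and $T$ have rank $k\le d$.
4. (G-HMM) $M$ and $T$ have rank $k\le d$.
5. (G-HMM) $\|\mu_i\|=1$ for every $i$.

None of our proofs needs Assumption 5. In Assumption 1, [LHRR] ask for a stationary start and take it to be uniform. A reducible chain has other stationary distributions, and Appendix B shows that the two headline theorems hold for those too, provided every state occurs.

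### 2.4 Rank-one matrices in an affine hull

The following lemma is all that we need in place of Kruskal's theorem. The rank observation behind it is known; see Section 5.

**Lemma 1.** *Let $U=[u_1,\dots,u_k]$ and $V=[v_1,\dots,v_k]$ have rank $k$. Let $p(x)$, $x\in\mathcal X$, be probability vectors that span $\mathbb R^k$. Then the function*

$$f(x)=U\operatorname{diag}(p(x))V^\top=\sum_i p_i(x)\,u_iv_i^\top$$

*determines the matrices $u_iv_i^\top$ and the functions $p_i$, up to a common permutation of the indices.*

*Proof.* Every $q$ with $\mathbf 1^\top q=1$ is a linear combination of the $p(x)$, and summing coordinates shows that the coefficients add to $1$. The affine hull of the range of $f$ is therefore

$$\{U\operatorname{diag}(q)V^\top:\ \mathbf 1^\top q=1\}.$$

Since $U$ and $V$ have left inverses, the rank of $U\operatorname{diag}(q)V^\top$ is the number of nonzero entries of $q$, for every $q\in\mathbb R^k$. So the $u_iv_i^\top$ are exactly the rank-one matrices in this hull, and they are linearly independent. The $p_i(x)$ are the coordinates of $f(x)$ with respect to them. ∎

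## 3 Identifiability from masked prediction tasks

### 3.1 Pairwise prediction

For discrete tokens, pairwise prediction is not enough. This is shown for four pairwise tasks in [LHRR, Theorems 2 and 4]. A small exact example handles all pairwise tasks together.

**Theorem A (Nonidentifiability of HMM from pairwise predictions).** *There are two HMMs satisfying Assumptions 1–3, not related by a relabeling, whose predictors agree for every task $x_b\mid x_a$ with $a\ne b$.*

For Gaussian tokens, one pairwise task suffices. The next statement is [LHRR, Theorem 3] without Assumption 5.

**Theorem B (Identifiability of G-HMM from predicting $x_2\mid x_1$).** *Under Assumptions 1 and 4, the task $x_2\mid x_1$ identifies $(M,T)$.*

The difference comes from the range of the posterior. A discrete posterior takes finitely many values, which can lie inside many simplices. By Bayes' rule, the Gaussian posterior is

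$$\phi_i(x)=\frac{\exp(\mu_i^\top x+\beta_i)}{\sum_j\exp(\mu_j^\top x+\beta_j)},\qquad \beta_i=-\tfrac12\|\mu_i\|^2, \tag{1}$$

and it fills the interior of the probability simplex.

**Lemma 2.** *Let $M$ have rank $k$, and let $\phi$ have the form (1) with any $\beta\in\mathbb R^k$.*

*(a) The range of $\phi$ is the set of all strictly positive probability vectors.*

*(b) If $B$ has $k$ columns and they are linearly independent, the function $x\mapsto B\phi(x)$ determines these columns and the vectors $\mu_i-\bar\mu$, up to a common permutation of the indices.*

### 3.2 Beyond pairwise prediction

Predicting two tokens jointly restores identifiability in the discrete model. This is the main theorem, [LHRR, Theorem 5].

**Theorem C (Identifiability of HMM from three tokens).** *Let $(a,b,c)$ be any ordering of $(1,2,3)$. Under Assumptions 1–3, the task $x_b\otimes x_c\mid x_a$ identifies $(O,T)$.*

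The same statement is asserted for G-HMMs under Assumptions 1, 4 and 5 in [LHRR, Theorem 6]. It needs a correction, because a product of two conditional means does not change when both change sign. For $k=1$ the predictor is $\mu_1\mu_1^\top$, which already loses the sign of $\mu_1$. For larger $k$ the answer depends on which token is observed.

**Theorem D (Three-token prediction for G-HMM).** *Let $k\ge2$, and consider G-HMMs satisfying Assumptions 1 and 4.*

*(i) Each of the tasks $x_2\otimes x_3\mid x_1$ and $x_1\otimes x_2\mid x_3$ identifies $(M,T)$.*

*(ii) For the task $x_1\otimes x_3\mid x_2$, any model with the same predictor as $(M,T)$ is a relabeling of $(M,T)$ or of*

$$(M^*,T^*)=\big(M(I-2J),\ 2J-T\big).$$

*The pair $(M^*,T^*)$ is never a relabeling of $(M,T)$. It is an admissible model with the same predictor if and only if all $T_{ij}\le 2/k$ and $\mu_i^\top\bar\mu$ does not depend on $i$. In that case $\|\mu_i^*\|=\|\mu_i\|$ for every $i$.*

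For every $k\ge2$, the model $M=I$, $T=J+\frac1k(I-J)$ meets the conditions in (ii) and has unit-norm means. It is therefore a counterexample to [LHRR, Theorem 6]. For $k=2$, the two models are

$$M=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad T=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad M^*=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\quad T^*=\frac14\begin{pmatrix}1&3\\3&1\end{pmatrix}.$$

## 4 Proofs

We prove the main theorem first and then the two pairwise results. Theorem D is proved in Appendix A.

### 4.1 Proof of Theorem C: identifiability of HMM from three tokens

For $t=1,2,3$, let $(A_t)_{xi}=P(x_t=x\mid h_2=i)$. By Assumption 1, the reversed chain has transition matrix $T^\top$, so

$$A_1=OT^\top,\qquad A_2=O,\qquad A_3=OT.$$

All three matrices have rank $k$ and columns summing to $1$. They also share the same positive vector of row sums, $m=O\mathbf 1$.

The three tokens are independent given $h_2$. Together with Bayes' rule, this gives

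$$f(x)=A_b\operatorname{diag}(p(x))A_c^\top,\qquad p_i(x)=P(h_2=i\mid x_a=x)=\frac{(A_a)_{xi}}{m_x}. \tag{2}$$

The vectors $p(x)$ are the rescaled rows of $A_a$, so they span $\mathbb R^k$. By Lemma 1, up to relabeling, $f$ determines $p$ and the matrices $u_iv_i^\top$, where $u_i$ and $v_i$ are the columns of $A_b$ and $A_c$.

The row sums of $u_iv_i^\top$ form $u_i$, and its column sums form $v_i$. So $f$ determines $A_b$ and $A_c$, then $m=A_b\mathbf 1$, and then $(A_a)_{xi}=m_xp_i(x)$. With all three matrices known, $O=A_2$ and $T=A_2^\dagger A_3$. ∎

### 4.2 Proof of Theorem A: nonidentifiability of HMM from pairwise predictions

Take $d=k=3$, any invertible doubly stochastic $T$, and $O_\pm=J\pm\frac12(I-J)$. Explicitly,

$$O_+=\frac16\begin{pmatrix}4&1&1\\1&4&1\\1&1&4\end{pmatrix},\qquad O_-=\frac12\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

Both matrices are doubly stochastic and invertible. Only $O_-$ has zero entries, so they are not related by a relabeling.

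The predictor for $x_b\mid x_a$ is $x\mapsto O_\pm SO_\pm^\top x$, where $S=T^{b-a}$ if $b>a$ and $S=(T^\top)^{a-b}$ otherwise. Since $SJ=JS=J^2=J$,

$$O_\pm SO_\pm^\top=J+\tfrac14(S-J),$$

which does not depend on the sign. ∎

### 4.3 Proof of Theorem B: identifiability of G-HMM from predicting $x_2\mid x_1$

*Proof of Lemma 2.* (a) Every $\phi(x)$ is a strictly positive probability vector. Conversely, let $q$ be such a vector. Since $M^\top$ is onto $\mathbb R^k$, some $x$ satisfies $\mu_i^\top x+\beta_i=\log q_i$ for all $i$, and then $\phi(x)=q$.

(b) By (a), the closure of the range of $g=B\phi$ is the simplex whose vertices are the columns of $B$. So $g$ determines $B$ up to the order of its columns, and then $\phi=B^\dagger g$. By (1), the affine function $\log(\phi_i/\phi_j)$ has gradient $\mu_i-\mu_j$. Averaging over $j$ gives $\mu_i-\bar\mu$. ∎

*Proof of Theorem B.* The predictor is $B\phi(x)$ with $B=MT$, which has rank $k$. By Lemma 2, it determines $B$ and the vectors $\mu_i-\bar\mu$ up to relabeling. Since $T\mathbf 1=\mathbf 1$, we have $\bar\mu=\frac1kB\mathbf 1$. This determines $M$, and then $T=M^\dagger B$. ∎

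## 5 Related works

**Masked prediction.** The setting and the original identifiability theorems are due to [LHRR]. We also take from them the recovery of $O\mathbf 1$ through double stochasticity, which appears in their middle-token case. Section 4.2 is a special case of their idea of rotating about $\mathbf 1$: we rotate by half a turn, which commutes with every doubly stochastic matrix. The second model in Theorem D, when it exists, uses their Householder reflection of the means. More recently, Cai and Shi [CS] studied a different question, the stable recovery of a joint distribution from nearly optimal masked predictors.

**Latent variable models and tensor methods.** Conditioning on the middle state to obtain three independent views is standard [AMR, AHK]. Uniqueness is then usually deduced from Kruskal's theorem [K], or from Jennrich's theorem and simultaneous diagonalization [H, LRA].

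The closest precedent for Lemma 1 is Koiran and Oliveira [KO, Appendix B]. They prove Jennrich's theorem by observing that the components are, up to scale, the only rank-one matrices in the span of the slices. Kanamori, Hirose and Yamamoto [KHY, Theorem 1] similarly characterize mixture components as the product distributions in an affine span. We claim no novelty for this observation.

The simplest earlier route to Theorem C that we know is to substitute the proof of [KO] for Kruskal's theorem in [LHRR]. That route builds a 3-tensor, proves uniqueness among all its minimal decompositions, removes the scalings, and treats end and middle tokens separately. Our proof keeps only the rank observation. Both competing models have full rank, so arbitrary decompositions need not be considered. The affine hull fixes the scale, and the common row sums of $A_1,A_2,A_3$ merge the cases.

**Simplex geometry and softmax models.** Recovering latent components as extreme points is familiar from separable nonnegative matrix factorization and topic models [DS, AGM]. That a softmax determines its weights up to a common translation is standard for mixtures of experts [JT, NHR]. Lemma 2 combines these two ideas. In [LHRR], the corresponding steps are a limit of Jacobians along rays, a classification of unit-norm translates of the means, and the exclusion of a reflection.

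## 6 Conclusion

Both headline identifiability theorems of [LHRR] follow from finding the hidden states in the range of the predictor and reading off the posterior as a vector of coordinates. This view removes the equal-norm assumption for Gaussian tokens and exposes a sign ambiguity in one three-token task. Our results concern exact predictors. The vertices in Lemma 2 are approached only as $\|x\|\to\infty$ when $k\ge2$, so a finite-sample version would need a further argument.

## References

- [AGM] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. *FOCS*, 2012.
- [AHK] A. Anandkumar, D. Hsu, S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.
- [AMR] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
- [CS] Y. Cai, J. Q. Shi. An identifiability theory of masked prediction: mode blindness and mask schedules. arXiv:2608.01383, 2026.
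- [DS] D. Donoho, V. Stodden. When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*, 2003.
- [H] R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.
- [JT] W. Jiang, M. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 1999.
- [K] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 1977.
- [KHY] T. Kanamori, Y. Hirose, S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.
- [KO] P. Koiran, R. Oliveira. Tensor decomposition beyond uniqueness, with an application to the minrank problem. arXiv:2510.26587, 2025.
- [LHRR] B. Liu, D. Hsu, P. Ravikumar, A. Risteski. Masked prediction tasks: a parameter identifiability view. arXiv:2202.09305, February 2022. A later version appeared at *NeurIPS* 2022.
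- [LRA] S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 1993.
- [NHR] H. Nguyen, N. Ho, A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.

## Appendix A. Proof of Theorem D: three-token prediction for G-HMM

Conditioning on $h_2$ again gives $f(x)=A_b\operatorname{diag}(p(x))A_c^\top$, now with

$$A_1=MT^\top,\qquad A_2=M,\qquad A_3=MT.$$

Here $p$ equals $T\phi$, $\phi$ or $T^\top\phi$ for $a=1,2,3$, respectively. Its values span $\mathbb R^k$ by Lemma 2(a).

Suppose $(\tilde M,\tilde T)$ has the same predictor. A rank-one matrix determines its two factors up to reciprocal scalars. So by Lemma 1, after relabeling the second model, there is an invertible $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ with

$$\tilde p=p,\qquad \tilde A_b=A_b\Lambda,\qquad \tilde A_c=A_c\Lambda^{-1}. \tag{3}$$

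**Case 1: an end token is observed.** Reversing time replaces $T$ by $T^\top$, and exchanging $b$ and $c$ transposes $f$. It therefore suffices to treat $(a,b,c)=(1,2,3)$. Then (3) reads

$$\tilde T\tilde\phi=T\phi,\qquad \tilde M=M\Lambda,\qquad \tilde M\tilde T=MT\Lambda^{-1}. \tag{4}$$

Lemma 2(b), applied with $B=T$, gives a permutation matrix $\Pi$ such that

$$\tilde T=T\Pi,\qquad \tilde M(I-J)=M(I-J)\Pi.$$

Substitute $\tilde M=M\Lambda$, cancel $M$, and use $J\Pi=\Pi J$. This yields $(\Lambda-\Pi)(I-J)=0$, so every row of $\Lambda-\Pi$ is constant.

Suppose $\Pi\ne I$. Then some row of $\Lambda-\Pi$ has an off-diagonal entry $-1$, so all entries of that row are $-1$. A row has at most two nonzero entries, so $k=2$. Hence $\Pi$ is the swap and $\Lambda=-I$. Now (4) gives $\tilde T=T$, so $T\Pi=T$, contradicting the invertibility of $T$.

Thus $\Pi=I$ and $\tilde T=T$. The diagonal matrix $\Lambda-I$ has constant rows and $k\ge2$, so $\Lambda=I$ and $\tilde M=M$. This proves (i).

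**Case 2: the middle token is observed.** Here (3) reads

$$\tilde\phi=\phi,\qquad \tilde M\tilde T^\top=MT^\top\Lambda,\qquad \tilde M\tilde T=MT\Lambda^{-1}.$$

By (1), the first equation gives $\tilde\mu_i-\tilde\mu_j=\mu_i-\mu_j$, so $\tilde M=M+v\mathbf 1^\top$ for some $v$. The last equation puts the columns of $\tilde M$ in the column space of $M$, so $v=Mw$ for some $w$. Cancelling $M$ in the last two equations, and using that $\tilde T$ is doubly stochastic, gives

$$\tilde T^\top+w\mathbf 1^\top=T^\top\Lambda,\qquad \tilde T+w\mathbf 1^\top=T\Lambda^{-1}.$$

Taking column sums shows that $\lambda_i=1+\mathbf 1^\top w=\lambda_i^{-1}$ for every $i$. Hence $\Lambda=\lambda I$ with $\lambda=\pm1$. Taking row sums gives $kw=(\lambda-1)\mathbf 1$, that is, $w\mathbf 1^\top=(\lambda-1)J$. So $(\tilde M,\tilde T)$ equals $(M,T)$ if $\lambda=1$ and $(M^*,T^*)$ if $\lambda=-1$. These are not relabelings of each other, because $M^*\mathbf 1=-M\mathbf 1\ne M\mathbf 1$.

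It remains to decide when the second possibility occurs. Put $R=I-2J$. Then $R^2=I$, $M^*=MR$, $T^*=-RT$ and $(T^*)^\top=-RT^\top$. So $M^*$ and $T^*$ have rank $k$, and

$$M^*T^*=-MT,\qquad M^*(T^*)^\top=-MT^\top. \tag{5}$$

The rows and columns of $T^*$ sum to $1$. Hence $(M^*,T^*)$ is admissible exactly when $T^*$ is nonnegative, that is, when all $T_{ij}\le2/k$.

The two signs in (5) cancel in the predictor, so the predictors agree exactly when $\phi^*=\phi$. Since $\mu_i^*=\mu_i-2\bar\mu$, formula (1) shows that this holds exactly when

$$\|\mu_i^*\|^2-\|\mu_i\|^2=4\big(\|\bar\mu\|^2-\mu_i^\top\bar\mu\big)$$

does not depend on $i$. These numbers average to zero, so in that case they all vanish. This proves (ii). ∎

The proof in [LHRR, Appendix A.2] excludes the reflected means by appeal to the pairwise argument. That argument needs $\tilde M\tilde T=MT$, whereas (5) shows that the three-token predictor also allows $\tilde M\tilde T=-MT$.

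## Appendix B. Non-uniform stationary distributions

Suppose each model starts in its own unknown stationary distribution $\pi$, with all $\pi_i>0$. Positivity is needed, since a state with $\pi_i=0$ is never visited. We show that Theorems B and C still hold. For Theorem C, the matrix $T$ need not even be doubly stochastic.

**Theorem B.** The only change is that $\log\pi_i$ is added to $\beta_i$ in (1). Lemma 2 allows any $\beta$, so the proof is unchanged.

**Theorem C.** Now $A_1=O\operatorname{diag}(\pi)T^\top\operatorname{diag}(\pi)^{-1}$, which still has rank $k$. Every token has law $m=O\pi>0$, and the factorization (2) holds with $p_i(x)=\pi_i(A_a)_{xi}/m_x$. As in Section 4.1, two models with the same predictor share $p$, $A_b$ and $A_c$ after relabeling. It remains to show that they share $A_a$.

Put $r(x)=\tilde m_x/m_x$. The two models have the same conditional law of $(h_2,x_b)$ given $x_a$, so

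$$\tilde P(x_a=x,\,h_2=i,\,x_b=y)=r(x)\,P(x_a=x,\,h_2=i,\,x_b=y). \tag{6}$$

Summing over $x$ and $i$ gives $\mathbb E[r(x_a)\mid x_b]=r(x_b)$ in the first model. Since $x_a$ and $x_b$ have the same law,

$$\mathbb E\big[(r(x_a)-r(x_b))^2\big]=\mathbb E[r(x_a)^2]-\mathbb E[r(x_b)^2]=0.$$

Given $h_2=i$, the variables $r(x_a)$ and $r(x_b)$ are thus independent and almost surely equal, so they are almost surely constant. The factor $r(x)$ in (6) therefore cancels when we condition on $h_2=i$. Hence $\tilde A_a=A_a$, and again $O=A_2$ and $T=A_2^\dagger A_3$. ∎
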